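# HOW OFTEN MUST EACH LINK BE APPLIED? SHARP BOUNDS FOR REGULAR GENERALIZED SPLIT PROBLEMS IN REAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized split common null point problem joins $m+1$ Hilbert spaces by a chain of $m$ linear operators, which we call links. We ask how accurately the solution nearest to a given point can be computed if the $k$th link and its adjoint may be applied only $n_k$ times, all other operations being free. We assume that the links have norm at most one and that the chain is linearly regular with constants $K_1\ge2$, $K_{k+1}\ge 2K_k$. Up to absolute factors, the best worst-case relative error is then $\min\{1,\sum_k K_k/n_k\}$ for deterministic methods. For randomized methods, with budgets met in expectation and error in root mean square, it is $\min\{1,(\sum_k K_k^2/n_k^2)^{1/2}\}$. The factors do not depend on the length of the chain.

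*2020 Mathematics Subject Classification.* 47H05, 47J25, 65Y20, 90C25.

*Key words and phrases.* Generalized split feasibility problem, linear regularity, oracle complexity, randomized algorithm.

## 1. Introduction

Let $C_1\subset H_1$ and $C_2\subset H_2$ be closed convex sets in real Hilbert spaces, and let $T:H_1\to H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [4] asks for a point of $C_1\cap T^{-1}(C_2)$. Byrne's CQ method [3] solves it with one application of $T$ and one of $T^*$ per step.

Reich and Tuyen [16] replaced $T$ by a chain of *links* $T_k:H_k\to H_{k+1}$, $1\le k\le m$, as in a production line with $N=m+1$ stages. Given maximal monotone operators $A_k$ on $H_k$, put $C_k=A_k^{-1}(0)$. Their generalized split common null point problem is to find a point of

$$S=\{x\in C_1:\ T_k\cdots T_1x\in C_{k+1}\text{ for }1\le k\le m\}.\tag{1.1}$$

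The sets $C_k$ are closed and convex. Taking the $A_k$ to be normal cone operators gives the generalized split feasibility problem.

Ezeora and Jackreece [10] proposed inertial, self-adaptive iterations for (1.1). With a fixed anchor $u$, their target is the metric projection $P_Su$. One of their iterations applies $T_k$ and $T_k^*$ a total of $2(N-k)$ times, so the first link works hardest. Since the links are separate processes with separate costs, the following question arises.

> If link $k$ may be applied only $n_k$ times, how accurately can $P_Su$ be found?

We normalize $\|T_k\|\le1$ and measure the conditioning of the chain by constants $K_k$ such that

$$\operatorname{dist}(x_1,S)\le\sum_{k=1}^mK_k\|x_{k+1}-T_kx_k\|\qquad\text{for all }x_1\in C_1,\dots,x_N\in C_N.\tag{1.2}$$

Thus $K_k$ bounds the change of input needed to repair a unit imbalance at link $k$. For $m=1$ this is the global form of the linear regularity used by Wang, Hu, Li and Yao [18]. Local regularity constants multiply along a chain (Proposition 4.1), and we treat the corresponding regime

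$$K_1\ge2,\qquad K_{k+1}\ge2K_k.\tag{1.3}$$

Under these assumptions we show that the optimal relative error has order $\min\{1,R_1\}$ for deterministic methods and $\min\{1,R_2\}$ for randomized methods with expected budgets, where

$$R_1=\sum_{k=1}^m\frac{K_k}{n_k},\qquad R_2=\Big(\sum_{k=1}^m\frac{K_k^2}{n_k^2}\Big)^{1/2}.\tag{1.4}$$

In particular, for small $\varepsilon$, about $K_k/\varepsilon$ applications of link $k$ are necessary and sufficient when the other links are free. These $m$ optima cannot be attained together. The smallest common overhead has order $m$, and randomization lowers it to exactly the order $\sqrt m$.

For a single linear operator, lower bounds of this type are due to Nemirovsky and Yudin [12] and Ouyang and Xu [15]. Dereziński, Epperly and Meyer [9] treat randomized linear solvers. Yarmoshik et al. [20] and Obzherin et al. [14] count three kinds of operations separately, with lower bounds for linear-span methods. Nguyen et al. [13] allow many blocks, with matching lower bounds for disjoint pairs of blocks in a span model. Woodworth and Srebro [19] found a square-root gap between deterministic and randomized methods for sums of equally conditioned functions.

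The closest upper bounds that we know are the multi-timescale method of Zhang and Jaillet [21] and the randomized methods in [5, 8]. There the operators act in parallel on one variable. If the products $T_k\cdots T_1$ are treated as parallel operators, every visit to the last stage passes through every link.

Our two iterations adapt known schemes, as indicated below. The main new ingredients are an isometric lifting of the chain and a discrete Poincaré inequality. The inequality makes the obstructions at different links add up, in whatever order the links are used. The lower bounds need no span assumption. Unlike the iterations in [10], our algorithms require bounds on the operator norms and projections onto the sets $C_k$.

Section 2 fixes the model. Section 3 proves the bounds, Section 4 gives applications, and Section 5 evaluates the formulas in an example.

## 2. Preliminaries

For a nonempty closed convex set $C$, we write $P_C$ for the metric projection and $\mathcal N_C(x)$ for the normal cone. We use that $x=P_Cv$ if and only if $v-x\in\mathcal N_C(x)$, and that $\mathcal N_C$ is monotone [1].

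Throughout, $K_1,\dots,K_m$ satisfy (1.3) and $n_1,\dots,n_m$ are positive integers. Note that $K_k\ge2^k$ and $\sum_{j\le k}K_j\le2K_k$.

**Definition 2.1.** A problem $(H_k,C_k,T_k,u)$ is *admissible* if $\|T_k\|\le1$ for all $k$, $S\ne\emptyset$, $u\in H_1\setminus S$, and (1.2) holds. We write
$$p=P_Su,\qquad d=\|u-p\|,\qquad p_1=p,\qquad p_{k+1}=T_kp_k.$$

**Definition 2.2.** A *method* is given the spaces, the sets $C_k$, the point $u$ and the numbers $K_k,n_k$. It learns about link $k$ only by requesting $T_kz$ or $T_k^*z$ for vectors $z$ of its choice. Each request is one *application* of that link. Requests and the output $\hat x$ are arbitrary measurable functions of the available information.

A deterministic method may make at most $n_k$ applications of link $k$ on each admissible problem. A randomized method must meet these bounds in expectation. We denote by $\mathcal E_{\rm det}$ and $\mathcal E_{\rm ran}$ the respective values of
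$$\inf_{\text{methods}}\ \sup_{\text{admissible problems}}\ \frac{(\mathbb E\|\hat x-p\|^2)^{1/2}}{d}.$$

Our lower bounds also apply to methods that use resolvents, since one may take $A_k=\mathcal N_{C_k}$.

**Lemma 2.3.** *For an admissible problem there are $q_k\in H_k$ with $q_1=u-p$, $\|q_{k+1}\|\le K_kd$, and*
$$q_k-T_k^*q_{k+1}\in\mathcal N_{C_k}(p_k)\quad(k\le m),\qquad q_N\in\mathcal N_{C_N}(p_N).$$

*Proof.* Since $u-p\in\mathcal N_S(p)$, we have $\langle u-p,x_1-p\rangle\le d\operatorname{dist}(x_1,S)$. By (1.2), the point $(p_1,\dots,p_N)$ therefore minimizes the continuous convex function
$$-\langle u-p,x_1\rangle+d\sum_kK_k\|T_kx_k-x_{k+1}\|$$
over $C_1\times\dots\times C_N$. The subdifferential sum and chain rules [1] give the assertion. □

## 3. Main contributions

### 3.1. A deterministic algorithm

We nest the inertial primal-dual step of Chambolle and Pock [6], and let each stage keep its state between calls. The idea of running subroutines at different frequencies with additive errors appears in [2, 21].

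Fix $x^0\in H_1$, $\theta>0$, and positive integers $\nu_1,\dots,\nu_m$, each dividing the next. Put
$$\nu_N=\nu_m,\qquad r_1=1,\qquad r_{k+1}=\frac{\theta}{K_k},\qquad \alpha_k=\frac{r_{k+1}}{r_k+r_{k+1}}.$$
Stage $k\le m$ stores a pair $(x,y)\in H_k\times H_{k+1}$, initially $(T_{k-1}\cdots T_1x^0,0)$. When called with input $v\in H_k$, it computes

$$\begin{aligned}
x^+&=P_{C_k}\big(\alpha_kv+(1-\alpha_k)(x-r_{k+1}T_k^*y)\big),\\
v'&=T_k\big(x^++(x^+-x)\big)+r_{k+1}y,\\
y^+&=\text{the mean output of }\nu_{k+1}/\nu_k\text{ successive calls to stage }k+1\text{ with input }v'.
\end{aligned}\tag{3.1}$$

It then stores $(x^+,y^+)$ and returns $(v-x^+)/r_k$. Stage $N$ returns $(v-P_{C_N}v)/r_N$.

A *round* consists of $\nu_1$ calls to stage 1 with input $u$. Its result $\bar x$ is the mean of the points $x^+$ computed at stage 1. Including initialization, a round applies link $k$ at most $3\nu_k$ times.

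**Theorem 3.1.** *For an admissible problem, a round satisfies*
$$\|\bar x-p\|^2\le\Big(\frac{\|x^0-p\|^2}{\theta}+\theta d^2\Big)\sum_{k=1}^m\frac{K_k}{\nu_k}.\tag{3.2}$$
*Consequently, $\mathcal E_{\rm det}\le\min\{1,192R_1\}$.*

*Proof.* **Step 1: one round.** To a call of stage $k$ with input $v$ and output $g$, assign
$$\psi=\langle v-r_kg-p_k,\ g-q_k\rangle.$$
Let $\Psi_k$ be the mean of $\psi$ over the $\nu_k$ calls of that stage. Monotonicity gives $\Psi_N\ge0$. At stage 1 we have $\psi=-\|x^+-p\|^2$, so $\|\bar x-p\|^2\le-\Psi_1$.

Consider a call of stage $k\le m$. Write $T=T_k$, $r=r_{k+1}$, $\zeta=(a,b)=(x-p_k,y-q_{k+1})$, and define $\zeta^+=(a^+,b^+)$ likewise. The first line of (3.1) says that
$$g-T^*y-(x^+-x)/r\in\mathcal N_{C_k}(x^+).$$
By Lemma 2.3 and monotonicity,
$$\psi\ge\langle Ta^+,b\rangle+\langle a^+,a^+-a\rangle/r.$$
Next put
$$\psi'=\langle v'-ry^+-p_{k+1},\,y^+-q_{k+1}\rangle=\langle T(2a^+-a)+r(b-b^+),\,b^+\rangle.$$
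The first expression is concave in $y^+$. Hence $\psi'$ is at least the mean value of $\psi$ over the calls that produced $y^+$.

Since $\|T\|\le1$, the symmetric form
$$B\big((a,b),(a',b')\big)=\langle a,a'\rangle/r+r\langle b,b'\rangle-\langle Ta,b'\rangle-\langle Ta',b\rangle$$
is positive semidefinite. The preceding relations give
$$\psi-\psi'\ge B(\zeta^+,\zeta^+-\zeta)\ge\tfrac12B(\zeta^+,\zeta^+)-\tfrac12B(\zeta,\zeta).$$
Initially $\frac12B(\zeta,\zeta)\le\|x^0-p\|^2/r+rK_k^2d^2$. Summing over the calls of stage $k$, we obtain
$$\Psi_k\ge\Psi_{k+1}-\frac{K_k}{\nu_k}\Big(\frac{\|x^0-p\|^2}{\theta}+\theta d^2\Big).$$
Summing over $k$ proves (3.2).

**Step 2: restarts.** By (3.2), if $\|x^0-p\|\le\theta d$ and $\sum_kK_k/\nu_k\le\theta/8$, then $\|\bar x-p\|\le\theta d/2$.

Let $n_k'$ be the largest number $2^i$, $i\in\mathbb Z$, not exceeding $\frac16\min_{j\ge k}n_j$. Then
$$\sum_k\frac{K_k}{n_k'}\le12\sum_k\sum_{j\ge k}\frac{K_k}{n_j}\le24R_1.$$
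Let $J$ be the largest integer with $2^J\le1/(96R_1)$. If $J\le0$, return $u$.

Otherwise run rounds $i=0,\dots,J-1$ with $\theta=2^{-i}$ and $\nu_k=2^{i+1-J}n_k'$. Start the first round at $u$ and each later one at the preceding result. Each round has $\sum_kK_k/\nu_k\le\theta/8$. In particular, the $\nu_k$ are nondecreasing powers of two greater than one, as required. Link $k$ is applied at most $6n_k'\le n_k$ times, and the final error is at most $2^{-J}d\le192R_1d$. □

### 3.2. A randomized algorithm

In the usual product norm, a trajectory $(x,T_1x,T_2T_1x,\dots)$ can have length $\sqrt N\|x\|$. This is the factor we want to save. We therefore borrow the defect norm of dilation theory [17] and give $H_1\times\dots\times H_N$ the seminorm
$$\|(x_1,\dots,x_N)\|^2=\sum_{k=1}^m\big(\|x_k\|^2-\|T_kx_k\|^2\big)+\|x_N\|^2.$$
Let $\mathcal H$ be the Hilbert space obtained by factoring out null vectors and completing. All computations below are made on representing tuples.

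The coordinate maps $E_k:H_k\to\mathcal H$ have mutually orthogonal ranges. Hence
$$V_N=E_N,\qquad V_k=E_k+V_{k+1}T_k$$
are isometries. With terms of index $N+1$ omitted, define
$$M_k=\overline{E_kH_k}\oplus V_{k+1}H_{k+1},\qquad Q_k=V_kC_k+M_k^\perp.$$
Since $V_kH_k\subset M_k$, each $Q_k$ is closed and convex.

**Lemma 3.2.** (i) *The projection onto $Q_k$ can be computed with three applications of each link $j\ge k$ and no application of earlier links.*

(ii) *The point $\xi^\circ=V_1p$ lies in every $Q_k$. The vectors $a_k^\circ=V_kq_k-V_{k+1}q_{k+1}$ satisfy*
$$a_k^\circ\in\mathcal N_{Q_k}(\xi^\circ),\qquad\sum_{k=1}^Na_k^\circ=V_1u-\xi^\circ.$$
*Moreover, $\|a_k^\circ\|\le\frac32K_kd$ for $k\le m$, and $\|a_N^\circ\|\le K_md$.*

*Proof.* For $\xi=(x_1,\dots,x_N)$, the vectors $b_j=V_j^*\xi$ obey
$$b_N=x_N,\qquad b_j=x_j+T_j^*(b_{j+1}-T_jx_j).$$
Also $P_{M_k}\xi=E_kx_k+V_{k+1}b_{k+1}$. With $c=P_{C_k}b_k$, we get
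$$P_{Q_k}\xi=\xi-P_{M_k}\xi+V_kc=\xi+E_k(c-x_k)+V_{k+1}(T_kc-b_{k+1}).$$
This proves (i).

Next, $\xi^\circ=\sum_{j<k}E_jp_j+V_kp_k\in Q_k$, and $a_k^\circ\in M_k$. For $\xi\in V_kc+M_k^\perp$ with $c\in C_k$, Lemma 2.3 gives
$$\langle a_k^\circ,\xi-\xi^\circ\rangle=\langle q_k-T_k^*q_{k+1},\,c-p_k\rangle\le0.$$
The sum of the $a_k^\circ$ telescopes. The norm bounds follow from Lemma 2.3 and (1.3). □

Fix probabilities $\pi_1,\dots,\pi_N>0$ with sum one. Start with $\xi_0=0$ and $a_1=\dots=a_N=0$. At step $n\ge1$, draw $k$ independently with probability $\pi_k$ and set

$$\begin{aligned}
\eta_n&=\frac1n\Big(V_1u-\sum_ja_j\Big)+\Big(1-\frac1n\Big)\xi_{n-1},\\
\xi_n&=P_{Q_k}\Big(\eta_n+\frac{a_k}{n\pi_k}\Big),\\
a_k&\leftarrow a_k+n\pi_k(\eta_n-\xi_n).
\end{aligned}\tag{3.3}$$

This is a stochastic proximal iteration of the kind studied in [5, 8], written in Halpern's anchored form [11].

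**Theorem 3.3.** *For an admissible problem, (3.3) satisfies*
$$\mathbb E\|V_1^*\xi_n-p\|^2\le\sum_{k=1}^N\frac{\|a_k^\circ\|^2}{(n\pi_k)^2}.\tag{3.4}$$
*Consequently, $\mathcal E_{\rm ran}\le\min\{1,128R_2\}$.*

*Proof.* **Step 1: the estimate.** Put $e_n=n(\xi_n-\xi^\circ)$. Before step $n$, write $\delta_j=a_j-a_j^\circ$ and $\Delta=\sum_j\delta_j$. Suppose that $k$ is drawn, and let $\delta_k^+$ be the updated value. By (3.3) and Lemma 3.2,
$$e_n+\delta_k^+/\pi_k=e_{n-1}-\Delta+\delta_k/\pi_k.$$
The updated $a_k$ belongs to $\mathcal N_{Q_k}(\xi_n)$, so $\langle e_n,\delta_k^+\rangle\ge0$. Therefore
$$\|e_n\|^2+\frac{\|\delta_k^+\|^2-\|\delta_k\|^2}{\pi_k^2}\le\|e_{n-1}-\Delta\|^2+\frac2{\pi_k}\langle e_{n-1}-\Delta,\delta_k\rangle.$$
The conditional expectation of the right side is $\|e_{n-1}\|^2-\|\Delta\|^2$. Thus the expectation of $\|e_n\|^2+\sum_j\|a_j-a_j^\circ\|^2/\pi_j^2$ does not increase with $n$. Since $e_0=0$, $\|V_1^*\|\le1$ and $V_1^*\xi^\circ=p$, we obtain (3.4).

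**Step 2: the budgets.** If $R_2>1/128$, return $u$. Otherwise let $t_k=\min_{j\ge k}2^{(k-j)/2}n_j$. By (1.3),
$$\sum_k\frac{K_k^2}{t_k^2}\le\sum_j\frac{K_j^2}{n_j^2}\sum_{k\le j}2^{k-j}\le2R_2^2.$$
In particular $n_k\ge t_k\ge24$. Take
$$\nu_k=\lfloor t_k/24\rfloor\ge t_k/48,\qquad\nu_N=\nu_m,\qquad n=\sum_{k=1}^N\nu_k,\qquad\pi_k=\nu_k/n.$$
Including the computation of $V_1u$ and $V_1^*\xi_n$, the expected number of applications of link $j$ is at most
$$3+3\sum_{k\le j}\nu_k\le3+n_j/2\le n_j.$$
The right side of (3.4) is at most $\frac{13}4\cdot48^2\cdot2R_2^2d^2\le(128R_2d)^2$. □

### 3.3. Two lemmas for the lower bounds

We first hide an arbitrary operator in each link, while the sets remain fixed and known.

Let $X$ be a Euclidean space, $Y=X\times X$, and let $D_k:X\to Y$ be linear with $\|D_k\|\le\frac12$. Take every $H_k$ to be $X\times Y^m\times\mathbb R^m$, with
$$\|(x,w,s)\|^2=\|x\|^2+\sum_j\|w_j\|^2+\sum_j(3/4)^{2(j-1)}s_j^2.$$
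The link $T_k$ changes only $x$ and $w_k$:
$$(x,w_k)\longmapsto(x-D_k^*\rho,\ \rho),\qquad\rho=D_kx-\tfrac34w_k.\tag{3.5}$$
With $s_{m+1}=0$, let $C_k$ be the closed convex cone defined by
$$w_{k-1}=0\quad(\text{if }k\ge2),\qquad K_k\|w_k\|\le128(s_k-s_{k+1})\quad(\text{if }k\le m).\tag{3.6}$$
For $v\in X$, put $u_v=(v,0,(-1,0,\dots,0))$.

**Lemma 3.4.** *This chain, with anchor $u_v$, is admissible, and $d^2\le1+\|v\|^2$. Suppose that $a\in\bigcap_k\ker D_k$ and*
$$\langle v-a,x\rangle\le\frac1{96}\sum_kK_k\|D_kx\|\qquad(x\in X).\tag{3.7}$$
*Then $P_Su_v=(a,0,0)$.*

*Proof.* **Step 1: the links.** Substituting $D_kx=\rho+\frac34w_k$ gives
$$\|x-D_k^*\rho\|^2+\|\rho\|^2\le\|x\|^2-\tfrac34\|\rho\|^2-\tfrac32\langle w_k,\rho\rangle\le\|x\|^2+\|w_k\|^2.$$
Thus $\|T_k\|\le1$. The inverse of (3.5) sends $(x',\rho)$ to
$$\Big(x'+D_k^*\rho,\ \tfrac43\big(D_kx'-(I-D_kD_k^*)\rho\big)\Big).$$
Its squared norm is at most $\frac54(1+\frac{16}9)<(\frac{15}8)^2$. Hence $\|T_k^{-1}\|\le\frac{15}8$.

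**Step 2: regularity.** Let $z_j\in C_j$ for all $j$. We remove the imbalances from left to right. Suppose that $z_{j+1}=T_jz_j$ for $j<k$, and put $\beta=\|z_{k+1}-T_kz_k\|$.

Call $w_1,\dots,w_{k-1},s_1,\dots,s_k$ the *spent* coordinates. For $j>k$, the set $C_j$ does not restrict them, and $T_j$ neither uses nor changes them. Let $h'$ be $z_{k+1}-T_kz_k$ with its spent coordinates set to zero, and let
$$h=(\tilde x,\tilde w,\tilde s)=(T_k\cdots T_1)^{-1}h'.$$
By Step 1, $\|\tilde x\|,\|\tilde w_k\|\le2\beta$, and $\tilde w_j=\frac43D_j\tilde x$ for $j<k$. So $\|\tilde w_j\|\le2\beta$ for all $j\le k$.

We modify $h$ twice. First replace $\tilde s_1,\dots,\tilde s_k$ by $\tilde s_{k+1}$. This multiplies the squared norm of $\tilde s$ by at most $\sum_{i=0}^k(16/9)^i\le(5/3)^{2k}$. The links do not act on $\tilde s$, so after this change we still have
$$\|h\|\le(15/8)^k\beta\le\tfrac{15}{16}K_k\beta.$$
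Second, for each $j\le k$, add to $\tilde s_j$ the number
$$\frac1{128}\sum_{i=j}^kK_i\|\tilde w_i\|\le\frac{K_k\beta}{32}.$$
The added vector has norm at most $K_k\beta/16$. Now $\|h\|\le K_k\beta$.

By construction, the trajectory of $z_1+h$ satisfies (3.6) at stages $1,\dots,k$. At stage $k+1$ it agrees with $z_{k+1}$ outside the spent coordinates. Replace $z_1,\dots,z_k$ by this trajectory, and copy its spent coordinates at stage $k+1$ into $z_{k+1},\dots,z_N$. This preserves membership in the sets, removes imbalance $k$, and increases no later imbalance. Performing the repair for $k=1,\dots,m$ proves (1.2).

**Step 3: the projection.** A point $(x,w,s)$ lies in $S$ exactly when $D_kx=\frac34w_k$ and $K_k\|w_k\|\le128(s_k-s_{k+1})$ for all $k$. Such a point satisfies $\sum_kK_k\|D_kx\|\le96s_1$. In particular $u_v\notin S$. Also $0\in S$, which gives the bound on $d$. Finally, $(a,0,0)\in S$, and (3.7) yields
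$$\langle u_v-(a,0,0),\ (x,w,s)-(a,0,0)\rangle=\langle v-a,x-a\rangle-s_1\le0$$
throughout $S$. □

Next we build operators $D_k$ from the order in which the links are used. Consider a word of length $\ell\ge0$ in the letters $1,\dots,m$, in which $k$ occurs at most $n_k$ times. Fix weights $\omega_k>0$ with sum one, and put $\lambda_k=\omega_k/n_k$. Give position $i$ the mass $\mu_i=\lambda_k$ if its letter is $k$. Add positions $0$ and $\ell+1$, each of mass one. The total mass $\mu$ is at most 3.

Cut $\{0,\dots,\ell+1\}$ at the positions with letter $k$. The resulting intervals, with both endpoints included, are the *$k$-cells*. In a $k$-cell $I$, put $\mu_i^I=\mu_i/2$ if $i$ has letter $k$, and $\mu_i^I=\mu_i$ otherwise. Summing $\mu_i^I$ over the $k$-cells containing $i$ gives $\mu_i$.

Given orthonormal vectors $e_0,\dots,e_{\ell+1}\in X$, write $x_i=\langle x,e_i\rangle/\sqrt{\mu_i}$. Let $z_I$ be the mean of the $x_i$ over $I$ with weights $\mu_i^I$. Define
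$$D_Ix=\frac12\sum_{i\in I}\sqrt{\mu_i^I}\,(x_i-z_I)e_i,\qquad D_k=\sum_{k\text{-cells }I}D_I,\qquad\varphi=\frac1\mu\sum_i\sqrt{\mu_i}\,e_i.\tag{3.8}$$
Here successive cells place $D_Ix$ alternately in the first and second factor of $Y$. For fixed $k$, the $D_I$ then have orthogonal ranges. It follows that
$$\|D_k\|\le\tfrac12,\qquad D_k\varphi=0,\qquad\langle\varphi,e_{\ell+1}\rangle\ge\tfrac13.$$

**Lemma 3.5.** *For every such word and every $x\in X$,*
$$|\langle e_0-\varphi,x\rangle|\le80\sum_{k=1}^m\omega_kn_k\sum_{j\ge k}\|D_jx\|.$$

*Proof.* The left side is $|x_0-\bar x|$, where $\bar x=\mu^{-1}\sum_i\mu_ix_i$. If it is nonzero, an affine change of the values $x_i$ lets us assume $x_0=0$ and $\bar x=1$. Put
$$G_k=4\|D_kx\|^2=\sum_{k\text{-cells }I}\ \sum_{i\in I}\mu_i^I(x_i-z_I)^2.$$
Let $Z_k$ be the set of means of the $k$-cells, and define
$$g_k(t)=\operatorname{dist}(t,Z_k),\qquad\delta_k=\int_0^1g_k(t)\,dt>0,\qquad F_k=\sum_{j\ge k}\frac{\lambda_j}{\delta_j}.$$

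**Step 1.** For each $j$-cell $I$, join $z_I$ by segments to the values $x_i$ at the two endpoints of $I$. The union of these segments is connected and contains $0$ and $Z_j$. It also contains $\bar x=1$, which is a convex combination of points of $Z_j$. So it covers $[0,1]$. On a segment of length $l$, the integral of $g_j$ is at most $l^2/2$. Endpoints have weight $\mu_i^I\ge\lambda_j/2$, and hence
$$\lambda_j\delta_j\le G_j.\tag{3.9}$$

**Step 2.** Divide $[0,1]$ into intervals according to the nearest point $z\in Z_j$, and let $l_z$ be their lengths. Since $|Z_j|\le n_j+1\le2n_j$,
$$\delta_j\ge\frac14\sum_zl_z^2\ge\frac1{8n_j}.$$
In particular $F_1\le8$. Since $g_k$ is 1-Lipschitz,
$$\delta_k\le\delta_j+\sum_{z\in Z_j}l_zg_k(z)\le\delta_j+2\Big(\delta_j\sum_{z\in Z_j}g_k(z)^2\Big)^{1/2}.$$
Thus $\delta_k^2/\delta_j\le2\delta_j+8\sum_{z\in Z_j}g_k(z)^2$.

Let $r(I)$ be the right endpoint of $I$. We have $g_k(z_I)^2\le2(z_I-x_{r(I)})^2+2g_k(x_{r(I)})^2$. Together with (3.9), this gives
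$$\frac{\lambda_j\delta_k^2}{\delta_j}\le34G_j+16\lambda_j\sum_{j\text{-cells }I}g_k(x_{r(I)})^2.$$
The right endpoints of the $j$-cells are the positions with letter $j$ and the position $\ell+1$. Also $\sum_j\lambda_j\le1=\mu_{\ell+1}$. Summed over $j\ge k$, the last terms therefore contribute at most $16\sum_i\mu_ig_k(x_i)^2\le16G_k$. Hence
$$\delta_k^2F_k\le50\sum_{j\ge k}G_j.\tag{3.10}$$

**Step 3.** With $F_{m+1}=0$,
$$\sum_k\frac{\lambda_k}{\delta_k\sqrt{F_k}}=\sum_k\frac{F_k-F_{k+1}}{\sqrt{F_k}}\le2\sqrt{F_1}\le2\sqrt8.$$
By the Cauchy–Schwarz inequality and (3.10),
$$1=\Big(\sum_k\omega_k\Big)^2\le2\sqrt8\sum_k\omega_kn_k\delta_k\sqrt{F_k}\le40\sum_k\omega_kn_k\sum_{j\ge k}\sqrt{G_j}.$$
This is the assertion. □

### 3.4. The lower bounds

**Theorem 3.6.** *Under (1.3), $\mathcal E_{\rm det}\ge10^{-5}\min\{1,R_1\}$.*

*Proof.* We use a resisting oracle in the sense of [12]. Take $X$ of sufficiently large finite dimension and fix a unit vector $e_0\in X$. Put
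$$\omega_k=\frac{K_k}{n_kR_1},\qquad\sigma=\frac{R_1}{15360}.$$
Give the method the sets (3.6) and the anchor $u_v$ with $v=\sigma e_0$.

**Step 1: answering requests.** Suppose that request $i$ concerns link $k$. Append the letter $k$ to the word. Choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to the $2m+1$ components in $X$ of each request so far, including this one.

By (3.5), the answer at $(x,w,s)$, for either $T_k$ or $T_k^*$, depends on $D_k$ only through
$$D_kx=\sum_ID_Ix,\qquad D_k^*w_k=\sum_ID_I^*w_k,\qquad D_k^*D_kx=\sum_ID_I^*D_Ix.$$
Position $i$ is a cut for the letter $k$. The $k$-cells to its left are already determined. Those to its right will involve only $e_i,e_{i+1},\dots$, so they contribute zero. We can therefore answer consistently with every continuation of the construction.

Ending the word at any moment produces an admissible problem by Lemma 3.4. Hence the method respects its budgets. When it stops, after $\ell$ requests, choose $e_{\ell+1}$ as before and also orthogonal to the $x$-component of its output.

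**Step 2: the error.** Lemma 3.5 and (1.3) give
$$\langle e_0-\varphi,x\rangle\le\frac{160}{R_1}\sum_jK_j\|D_jx\|.$$
So (3.7) holds with $a=\sigma\varphi$, and $p=(\sigma\varphi,0,0)$. The error in the direction $e_{\ell+1}$ is at least $\sigma/3$. The relative error is therefore at least
$$\frac{\sigma}{3\sqrt{1+\sigma^2}}\ge10^{-5}\min\{1,R_1\}.\qquad\square$$

For randomized methods we hide each operator by a random rotation of many copies of it. This idea comes from the block Krylov reduction of Chewi et al. [7]; see also [9]. We prove the version needed here.

**Lemma 3.7.** *Let $e_0,\dots,e_{\ell+1}$ be the standard basis of $\mathbb R^{\ell+2}$, where $\ell\ge1$. Let $f\in\mathbb R^b$ be a unit vector, where $b=4\ell(\ell+2)$. Let $U$ be a uniformly random orthogonal operator on $W=\mathbb R^{\ell+2}\otimes\mathbb R^b$.*

*A randomized procedure receives $U(e_0\otimes f)$ and may request products $U(B\otimes I)U^*z$, with $B$ tridiagonal. Suppose that with probability at least $\frac12$ it stops after at most $\ell$ products. Then its output $\hat x$ satisfies, for each fixed $\varphi\in\mathbb R^{\ell+2}$,*
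$$\mathbb E\|\hat x-U(\varphi\otimes f)\|^2\ge\tfrac14\langle\varphi,e_{\ell+1}\rangle^2.$$

*Proof.* We reveal the procedure's random seed, and we reveal $U$ on a growing subspace $L$, initially spanned by $e_0\otimes f$. Conditionally on the revealed information, $U$ is uniform among the orthogonal extensions of $U|_L$. Let $g_1,\dots,g_\ell$ be independent standard Gaussian vectors in $W$.

At request $i$, let $z^\perp$ be the part of $z$ orthogonal to $UL$. Then $U^*z^\perp$ is uniform on a sphere in $L^\perp$, so we may generate it as a multiple of $P_{L^\perp}g_i$. Add this vector to $L$. Then add $(B\otimes I)U^*z$ to $L$ and reveal its image under $U$, which is the answer.

Regard each $g_i$ as an $(\ell+2)\times b$ matrix, and let $F\subset\mathbb R^b$ be the span of all their rows. By rotational invariance, $\mathbb E\|P_Ff\|^2\le\frac14$. By induction, after $i\le\ell$ requests,
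$$L\subset\operatorname{span}\{e_0,\dots,e_i\}\otimes f+\mathbb R^{\ell+2}\otimes F.$$
Hence $e_{\ell+1}\otimes(f-P_Ff)$ is orthogonal to $L$, and
$$\operatorname{dist}(\varphi\otimes f,L)^2\ge\langle\varphi,e_{\ell+1}\rangle^2\big(1-\|P_Ff\|^2\big).$$

If the procedure stops by then, $\hat x$ is determined by the revealed information, while $UP_{L^\perp}(\varphi\otimes f)$ has conditional mean zero. The conditional mean square error is thus at least $\operatorname{dist}(\varphi\otimes f,L)^2$. Integrating over this event gives the lower bound $(\frac12-\frac14)\langle\varphi,e_{\ell+1}\rangle^2$. □

**Theorem 3.8.** *Under (1.3), $\mathcal E_{\rm ran}\ge10^{-6}\min\{1,R_2\}$.*

*Proof.* For each $k$, apply construction (3.8) in $\mathbb R^{\ell+2}$ with a one-letter alphabet, weight one, and a word of length $\ell=8n_k$ whose budget is $\ell$. This gives a pair of tridiagonal matrices $D=(D',D'')$ and a vector $\varphi_k\in\ker D$. By Lemma 3.5,
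$$\langle e_0-\varphi_k,x\rangle\le640n_k\|Dx\|.\tag{3.11}$$

Take $W_k,f_k,U_k$ as in Lemma 3.7, with the $U_k$ independent, and put $X=\bigoplus_kW_k$. Let $D_k$ act on $W_k$ as
$$\big(U_k(D'\otimes I)U_k^*,\ U_k(D''\otimes I)U_k^*\big),$$
and as zero on the other summands. Define
$$\sigma_k=\frac{K_k}{61440\,n_k},\qquad v=\sum_k\sigma_kU_k(e_0\otimes f_k),\qquad a=\sum_k\sigma_kU_k(\varphi_k\otimes f_k).$$
Applying (3.11) in each subspace $U_k(\mathbb R^{\ell+2}\otimes f_k)$ gives (3.7). By Lemma 3.4, the problem with anchor $u_v$ is admissible and $p=(a,0,0)$.

Fix a method and an index $k$. Regard the $U_j$ with $j\ne k$ as part of the method's random seed. Only the anchor and link $k$ depend on $U_k$, and one application of that link needs at most four products of the kind in Lemma 3.7. By Markov's inequality, with probability at least $\frac12$ there are at most $2n_k$ applications, hence at most $\ell$ products. The mean square error in $W_k$ is therefore at least $\sigma_k^2/36$.

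Put $\sigma^2=\sum_k\sigma_k^2=(R_2/61440)^2$. Summing over $k$, we find a choice of the $U_k$ for which the mean square error is at least $\sigma^2/36$. Since $d^2\le1+\sigma^2$, the relative error is at least
$$\frac{\sigma}{6\sqrt{1+\sigma^2}}\ge10^{-6}\min\{1,R_2\}.\qquad\square$$

Theorems 3.1, 3.3, 3.6 and 3.8 together answer the question of Section 1.

**Theorem 3.9.** *Let $m\ge1$, $K_1\ge2$ and $K_{k+1}\ge2K_k$. For all positive integer budgets $n_1,\dots,n_m$, the optimal errors of Definition 2.2 satisfy*
$$10^{-5}\min\{1,R_1\}\le\mathcal E_{\rm det}\le\min\{1,192R_1\},$$
$$10^{-6}\min\{1,R_2\}\le\mathcal E_{\rm ran}\le\min\{1,128R_2\}.$$
*The lower bounds hold already for cones $C_k$ and invertible links of condition number less than 2, in finite dimensions that depend on the budgets.*

## 4. Applications

### 4.1. Chains that are regular link by link

Put $S_N=C_N$ and $S_k=C_k\cap T_k^{-1}(S_{k+1})$, so that $S_1=S$.

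**Proposition 4.1.** *Suppose that $S\ne\emptyset$ and that there are constants $\kappa_k\ge2$ with*
$$\operatorname{dist}(x,S_k)\le\kappa_k\operatorname{dist}(T_kx,S_{k+1})\qquad(x\in C_k,\ k\le m).$$
*Then (1.2) and (1.3) hold with $K_k=\kappa_1\cdots\kappa_k$.*

*Proof.* For $x_k\in C_k$ we have
$$\operatorname{dist}(x_k,S_k)\le\kappa_k\big(\|x_{k+1}-T_kx_k\|+\operatorname{dist}(x_{k+1},S_{k+1})\big).$$
Iterate, and use $x_N\in S_N$. □

If also $\|T_k\|\le1$, Theorem 3.1 gives relative error $\varepsilon$ with
$$n_k=\lceil384\,k^2\kappa_1\cdots\kappa_k/\varepsilon\rceil.$$
The budget of a link then depends neither on the number of later links nor on their conditioning.

### 4.2. Allocating the work

Below, $\asymp$ denotes equality up to absolute factors.

**Corollary 4.2.** *Assume (1.3), let $0<\varepsilon<10^{-6}$, and require relative error at most $\varepsilon$ on all admissible problems.*

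(i) *Among budgets $n_k=\lceil tK_k/\varepsilon\rceil$, the infimum of the sufficient values of $t$ is $\asymp m$ for deterministic methods and $\asymp\sqrt m$ for randomized methods.*

(ii) *If an application of link $k$ costs $c_k>0$, the least cost $\sum_kc_kn_k$ of sufficient budgets is*
$$\asymp\frac1\varepsilon\Big(\sum_k(c_kK_k)^{1/2}\Big)^2\quad\text{(deterministic)},\qquad\asymp\frac1\varepsilon\Big(\sum_k(c_kK_k)^{2/3}\Big)^{3/2}\quad\text{(randomized)}.$$

*Proof.* Let $R$ be $R_1$ or $R_2$, as appropriate. By Theorem 3.9, the condition $R\le10^6\varepsilon$ is necessary and $R\le\varepsilon/192$ is sufficient. Either condition forces $n_k>2$, so rounding changes only absolute factors. This proves (i).

For (ii), Hölder's inequality gives
$$\Big(\sum_k(c_kK_k)^{1/2}\Big)^2\le R_1\sum_kc_kn_k,\qquad\Big(\sum_k(c_kK_k)^{2/3}\Big)^{3/2}\le R_2\sum_kc_kn_k.$$
Equality holds for $n_k\propto(K_k/c_k)^{1/2}$ and $n_k\propto(K_k^2/c_k)^{1/3}$, respectively. □

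**Remark 4.3.** A run of $n$ iterations of the scheme in [10] has budgets $n_k=2(N-k)n$. By Theorem 3.6, it can guarantee a small relative error $\varepsilon$ on all admissible problems only if $n$ has order at least $K_m/\varepsilon$. It then applies the first link at least on the order of $mK_m/\varepsilon$ times, although order $K_1/\varepsilon$ suffices.

## 5. Numerical example

**Example 5.1.** Take $m=16$ and $K_k=2^k$. Table 1 lists allocations scaled so that the relevant quantity in (1.4) equals $\varepsilon$. The entries are rounded values of the formulas, not measurements of running programs. They omit the absolute factors of Theorem 3.9.

**Table 1.** Budgets, in units of $1/\varepsilon$.

| Allocation | Condition | $n_1$ | $n_{16}$ | $\sum_kn_k$ |
|---|---|---|---|---|
| $n_k\propto N-k$, as in [10] | $R_1=\varepsilon$ | $1.5\cdot10^6$ | $9.1\cdot10^4$ | $1.2\cdot10^7$ |
| $n_k\propto\sqrt{K_k}$ | $R_1=\varepsilon$ | $1.2\cdot10^3$ | $2.2\cdot10^5$ | $7.6\cdot10^5$ |
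| $n_k\propto K_k$ | $R_1=\varepsilon$ | $32$ | $1.0\cdot10^6$ | $2.1\cdot10^6$ |
| $n_k\propto K_k$, randomized | $R_2=\varepsilon$ | $8$ | $2.6\cdot10^5$ | $5.2\cdot10^5$ |

## 6. Conclusion

For chains of contractions satisfying (1.2) and (1.3), we have determined, up to absolute factors, how accurately the nearest solution can be found under any allocation of work to the links. The contributions $K_k/n_k$ add for deterministic methods, and their squares add for randomized methods. We have not determined the optimal error when the $K_k$ grow more slowly than in (1.3). Nor do we claim that the upper bounds are sharp on the smaller class of Proposition 4.1.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] A. Belovs, S. Jeffery and D. Yolcu, *Taming quantum time complexity*, Quantum **8** (2024), 1444.

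[3] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl. **18** (2002), 441–453.

[4] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

[5] A. Chambolle, M. J. Ehrhardt, P. Richtárik and C.-B. Schönlieb, *Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications*, SIAM J. Optim. **28** (2018), 2783–2808.

[6] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision **40** (2011), 120–145.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM **71** (2024).

[8] L. Condat, E. Gasanov and P. Richtárik, *The stochastic multi-proximal method for nonsmooth optimization*, preprint, 2025.

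[9] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842.

[10] J. N. Ezeora and P. C. Jackreece, *Inertial-based iterative algorithms for solving generalized split common null point problems in real Hilbert spaces*, Appl. Anal. Optim. **6** (2022), 269–287.

[11] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn and A. Gasnikov, *Complexity of multiblock convex-concave saddle-point problems with general smooth coupling*, arXiv:2610.12656.

[14] E. Obzherin, I. Khomchenko, N. Shelegeda, N. T. Nguyen, D. Yarmoshik, A. Rogozin and A. Gasnikov, *Decentralized optimization with cross-coupled mixed affine constraints*, arXiv:2609.33021.

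[15] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. **185** (2021), 1–35.

[16] S. Reich and T. M. Tuyen, *Iterative methods for solving the generalized split common null point problem in Hilbert spaces*, Optimization **69** (2020), 1013–1038.

[17] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, 1970.

[18] J. Wang, Y. Hu, C. Li and J.-C. Yao, *Linear convergence of CQ algorithms and applications in gene regulatory network inference*, Inverse Probl. **33** (2017), 055017.

[19] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst. **29** (2016).

[20] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov and D. Kovalev, *Decentralized optimization with coupled constraints*, arXiv:2407.02020.

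[21] J. Zhang and P. Jaillet, *Multi-timescale primal dual hybrid gradient with application to distributed optimization*, arXiv:2506.15387.
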